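\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\begin{document}
\title{Finite-horizon control barrier functions: A one-step proof of the generator theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Shi, van den Boom, and De Schutter generate control barrier functions (CBFs) from a finite-horizon reachability problem, for discrete-time systems with continuous dynamics and a compact input set. Their main theorem states that if the terminal function is a standard, exponential, tightened, or contractive-set CBF with a sufficient constraint margin, then the value function is a CBF of the same kind. We give a shorter proof. It rests on one inequality for a single Bellman backup, treats all cases together, and constructs no candidate trajectories. It also shows that the exponential weights of the original construction can be dropped. The safe sets are nested for all horizons under constant tightening. Under linearly increasing tightening they are nested over the horizons that the terminal margin allows, and we show that the infinite chain of inclusions in the original statement fails.
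\end{abstract}

\begin{IEEEkeywords}
Constrained control, control barrier functions, dynamic programming, reachability.
\end{IEEEkeywords}

\section{Introduction}
A safety filter corrects the input of a learned controller so that the state remains in the safe set of a control barrier function (CBF). CBFs that are easy to compute tend to have small safe sets. He \emph{et al.} \cite{he} enlarge such a set by using the CBF as the terminal cost of a finite-horizon reachability problem. Their generator theorem \cite[Theorem 1]{he} says that the value function inherits the barrier properties of the terminal cost. Their guarantees for learned state-action CBFs are derived from it.

The only proof of this theorem that we know is the original one. It shifts an optimal trajectory and appends a terminal input, as is usual in model predictive control (MPC) \cite{rawlings}. The weights and tightenings then have to be re-indexed. This takes one chain of five inequalities for constant tightening and another of six for increasing tightening, and non-exponential CBFs are left as an analogous case. Further trajectories are built for the nesting of the safe sets and for continuity. Trajectory arguments also underlie the predictive CBFs of Wabersich and Zeilinger \cite{wabersich}, who use increasing tightening, and the continuous-time synthesis of Wiltz and Dimarogonas \cite{wiltz}.

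Dynamic programming offers another route. The safety Bellman backup $T$ appears in \cite{fisac}, its exponentially weighted form in \cite{choi}, and its initialization with a CBF in \cite{tonkens}. The usual argument is that $TB\le B$ implies $T^{k+1}B\le T^kB$. It is standard in MPC \cite{rawlings} and was recently applied to safety values in \cite{theiler}; see also \cite{he2}. This argument does not directly give the generator theorem. The hypotheses there hold only on the terminal safe set, $TB\le B$ can fail even on that set, and increasing tightening makes the backup depend on the stage.

We start instead from a classical fact about sets \cite{blanchini,borrelli}. The admissible states that can be steered into a controlled-invariant set in one step form a controlled-invariant set, because the new set contains the old one. We carry this reasoning over to functions. The contributions are the following.

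\noindent\textbf{(i) One lemma for all cases:} A single backup preserves the decay rate and the contraction margin of a barrier function, and uses up one increment of its constraint margin (Lemma~\ref{step}). Applying this $k$ times proves the generator theorem. The backup itself is not new; our contribution is this lemma and the resulting proof.

\noindent\textbf{(ii) The range of the theorem:} For a terminal CBF with rate $\beta\in(0,1)$, every weight $\alpha\in[1,1/\beta]$ works, whereas \cite{he} takes $\alpha=1/\beta$. We also correct two points in the statements of \cite{he}: the infinite nesting of safe sets under increasing tightening, and the region on which the learning error must be bounded.

No result from the cited literature is used in the proofs.

\section{Preliminaries and problem formulation}

\subsection{Preliminaries}
The system is
\begin{equation}\label{system}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^{n_x},\quad u_t\in U\subseteq\mathbb R^{n_u},
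\end{equation}
where $U$ is non-empty and compact and $f:\mathcal X\times U\to\mathcal X$ is continuous. The state constraint is a compact set $X=\{x\in\mathcal X\mid h(x)\le0\}$, with $h:\mathcal X\to\mathbb R$ continuous. For a function $V$ on $\mathcal X$, write $\mathcal S_V=\{x\in\mathcal X\mid V(x)\le0\}$.

\subsection{Control barrier functions}
The following notions are those of \cite{he}.

\begin{definition}[Control barrier functions]\label{cbf}
Let $B:\mathcal X\to\mathbb R$ be continuous with $\mathcal S_B\neq\emptyset$, and consider the condition
\begin{equation}\label{decrease}
\min_{u\in U}B(f(x,u))\le\beta B(x)-\delta,\qquad\forall x\in\mathcal S_B.
\end{equation}
We call $B$ a \emph{CBF} if $h\le0$ on $\mathcal S_B$ and \eqref{decrease} holds with $\beta=\delta=0$. We call it an \emph{exponential CBF} with rate $\beta\in(0,1)$ if $h\le B$ on $\mathcal S_B$ and \eqref{decrease} holds with this $\beta$ and $\delta=0$. For $\lambda>0$, a function of either kind is a CBF \emph{for the tightened constraint} $h+\lambda\le0$ if also $h+\lambda\le B$ on $\mathcal S_B$. It is a \emph{$\lambda$-contractive-set} CBF if \eqref{decrease} holds with $\delta=\lambda$.
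\end{definition}

\subsection{The CBF generator}
Let $B_0$ be a CBF. Throughout, $\beta$ is its rate if it is treated as exponential, and $\beta=0$ otherwise. Fix a weight $\alpha$ with
\begin{equation}\label{weight}
\alpha\ge1,\qquad\alpha\beta\le1.
\end{equation}
This includes both choices in \cite{he}: $\alpha=1$ for $\beta=0$, and $\alpha=1/\beta$ for $\beta>0$. For $k\ge1$, define
\begin{equation}\label{generator}
B_k(x)=\min_{u_0,\dots,u_{k-1}\in U}\max\Big\{\max_{0\le t<k}\alpha^t\big(h(x_t)+\lambda_t\big),\ \alpha^kB_0(x_k)\Big\},
\end{equation}
where $x_0=x$ and the states follow \eqref{system}. With a constant $\lambda>0$, the three options for the tightening are as follows. We attach a number $\delta$ to each.

\emph{Option 1:} $\lambda_t=0$ and $\delta=0$.

\emph{Option 2:} $\lambda_t=\lambda$ and $\delta=0$.

\emph{Option 3:} $\lambda_t=t\lambda$ and $\delta=\lambda$.

\noindent In all three, $\lambda_{t+1}=\lambda_t+\delta$ for every $t\ge0$. The problem is to show that $B_k$ is a CBF of the same kind as $B_0$.

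\section{One-step backups}
For a continuous $V:\mathcal X\to\mathbb R$, the backup at stage $t$ is
\begin{equation}\label{backup}
(T_tV)(x)=\max\Big\{h(x)+\lambda_t,\ \alpha\min_{u\in U}V(f(x,u))\Big\}.
\end{equation}
The first lemma is routine dynamic programming.

\begin{lemma}\label{dp}
If $V$ is continuous, so is $T_tV$. If $f$, $h$, and $V$ are Lipschitz continuous, so is $T_tV$. Moreover, $B_k=T_0T_1\cdots T_{k-1}B_0$.
\end{lemma}

We now single out the property that passes through a backup.

\begin{definition}[Stage barrier]\label{stage}
A continuous $V:\mathcal X\to\mathbb R$ is a \emph{stage-$t$ barrier} if every $x\in\mathcal S_V$ satisfies
\begin{equation}\label{invariant}
h(x)+\lambda_t\le\alpha\beta V(x)
\qquad\text{and}\qquad
\min_{u\in U}V(f(x,u))\le\beta V(x)-\delta.
\end{equation}
\end{definition}

For the weights of \cite{he}, the first condition reads $h+\lambda_t\le0$ in the standard case and $h+\lambda_t\le V$ in the exponential case. The factor $\alpha\beta$ lets us treat the two together.

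\begin{lemma}[One-step lemma]\label{step}
If $V$ is a stage-$(t+1)$ barrier, then $T_tV$ is a stage-$t$ barrier.
\end{lemma}

The reason is that the two conditions in \eqref{invariant} bound the two entries of the maximum in \eqref{backup} by the same quantity. The lemmas are proved in Appendices~\ref{appdp} and~\ref{appstep}.

\section{Validity of the generated CBFs}

\subsection{The generator theorem}
As in \cite{he}, the word ``exponential'' in parentheses is to be read either in both hypothesis and conclusion or in neither. The rate $\beta$ is the same on both sides.

\begin{theorem}\label{main}
Let $B_0$ be an (exponential) CBF, let $\alpha$ satisfy \eqref{weight}, and let $k\ge1$.
\begin{enumerate}
\item Under Option 1, $B_k$ is an (exponential) CBF.
\item Under Option 2, if $h+\lambda\le B_0$ on $\mathcal S_{B_0}$, then $B_k$ is an (exponential) CBF for the tightened constraint $h+\lambda\le0$.
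\item Under Option 3, if $B_0$ is a $\lambda$-contractive-set (exponential) CBF and $h+k\lambda\le B_0$ on $\mathcal S_{B_0}$, then $B_k$ is a $\lambda$-contractive-set (exponential) CBF.
\item In each of the cases 1)--3), $B_k$ is continuous, it is Lipschitz continuous if $f$, $h$, and $B_0$ are, and
\begin{equation}\label{chain}
\mathcal S_{B_0}\subseteq\mathcal S_{B_1}\subseteq\dots\subseteq\mathcal S_{B_{k+1}}.
\end{equation}
In cases 1) and 2), the chain continues for all horizons, and every member lies in $\mathcal S_{B_\infty}$, where $B_\infty=\limsup_{j\to\infty}B_j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appmain}. It also covers the reading of $B_\infty$ as the infinite-horizon value $\inf_{u_0,u_1,\dots}\sup_{t\ge0}\alpha^t(h(x_t)+\lambda_t)$.

Theorem~\ref{main} contains every assertion of \cite[Theorem 1]{he} but one. The chain is written there up to $\mathcal S_{B_\infty}$ for Option 3 as well, and read literally this is false. If $B_j(x)\le0$ under Option 3, then some state satisfies $h(x_{j-1})\le-(j-1)\lambda$. Since $h$ is bounded below on the compact set $X$, the set $\mathcal S_{B_j}$ is empty for all large $j$. The chain must therefore be limited to finitely many horizons, as in \eqref{chain}. This agrees with the remark in \cite{he} that the hypothesis of case 3) restricts $k$.

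\subsection{Performance analysis}
For completeness, we deduce the guarantee for learned filters \cite[Theorem 2]{he}. Here the argument is essentially the original one. Let $Q_\theta$ approximate the state-action CBF $Q(x,u)=B_k(f(x,u))$.

\begin{assumption}\label{error}
There are $\Delta\ge0$ and a set $\Omega$ with $\mathcal S_{B_k}\subseteq\Omega\subseteq\mathcal X$ such that $|Q_\theta-Q|\le\Delta$ on $\Omega\times U$.
\end{assumption}

The filter selects an input $u_t\in U$ satisfying
\begin{equation}\label{filter}
Q_\theta(x_t,u_t)\le c,
\end{equation}
with $c=0$ under Options 1 and 2 and $c=\Delta-\lambda$ under Option 3. In \cite{he} it selects the one nearest to a nominal input, but any selection will do.

\begin{theorem}\label{learned}
Suppose that Assumption~\ref{error} and the hypotheses of Theorem~\ref{main} for the chosen option hold, and let $x_0\in\mathcal S_{B_k}$.

(i) Under Option 1, if $\{B_k\le\Delta\}\subseteq\Omega$ and \eqref{filter} is feasible at every step, then $h(x_t)\le\Delta$ for all $t$.

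(ii) Under Option 2, with the same two conditions and $\Delta\le\lambda$, we have $h(x_t)\le0$ for all $t$.

(iii) Under Option 3, if $\Delta\le\lambda/2$, then \eqref{filter} is feasible at every step and $h(x_t)\le0$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{applearned}. The inclusion $\{B_k\le\Delta\}\subseteq\Omega$ in (i) and (ii) is not assumed in \cite{he}. Section~\ref{case} shows that it cannot simply be omitted.

\subsection{Discussion on the weights}
It is observed in \cite{he} that the factors $\alpha^t$ can make $B_k$ grow exponentially with $k$, which complicates its approximation. By Theorem~\ref{main}, these factors are unnecessary. The choice $\alpha=1$ already gives an exponential CBF with rate $\beta$ whenever $B_0$ is one and the hypotheses of the chosen option hold. The safe set is unchanged, because it depends only on the signs of the terms in \eqref{generator}.

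\section{Case study}\label{case}
Three exact computations illustrate the remarks above. In each, $f(x,u)=x+u$, $\mathcal X=\mathbb R$, $U=[-1,1]$, $\alpha=1$, and $\beta=0$.

\emph{The values need not decrease.} Under Option 1, let $h(x)=|x|-1$ and $B_0=2h$, which is a CBF. Then $B_1=h>B_0$ on $(-1,1)$. Hence the inequality $T_0B_0\le B_0$ is not available under the hypotheses of Theorem~\ref{main}.

\emph{The safe sets grow and then vanish.} Under Option 3, let $\lambda=1$, $h(x)=|x|-4$, and $B_0(x)=|x|-1$. The hypotheses of case 3) hold for $k\le3$. Steering to the origin at full speed minimizes every $|x_t|$ at once, so
\[
B_k(x)=\max\{|x|-4,\ k-5,\ |x|-k-1,\ -1\},\qquad k\ge1.
\]
The safe sets for $k=0,\dots,5$ are centered intervals of radii $1,2,3,4,4,4$. They are empty for $k\ge6$.

\emph{An error bound on the safe set is not enough.} Take Option 1, or Option 2 with $\lambda=1$. Let $B_0(x)=|x|-1$ and $h=B_0-\lambda_0$, so that $B_k=B_0$. The function $Q_\theta\equiv0$ satisfies Assumption~\ref{error} with $\Omega=[-1,1]$ and $\Delta=1$. The filter then accepts every input. With nominal input $1$ and $x_0=0$, we get $x_t=t$ and $h(x_t)\to\infty$.

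\section{Conclusions and future work}
The barrier properties of the finite-horizon generator follow from a property of one Bellman backup. The same lemma handles standard and exponential CBFs and all three tightening options, and it removes the need for exponential weights. A natural next question is how to choose the tightening when the backups are learned one at a time, each with its own error.

\appendix
\subsection{Proof of Lemma \ref{dp}}\label{appdp}
From \eqref{backup},
\[
|T_tV(x)-T_tV(y)|\le\max\Big\{|h(x)-h(y)|,\ \alpha\max_{u\in U}|V(f(x,u))-V(f(y,u))|\Big\}.
\]
The right side tends to zero as $y\to x$, since $h$ and $V\circ f$ are continuous and $U$ is compact. For Lipschitz data it is at most $\max\{L_h,\alpha L_VL_f\}\|x-y\|$, where $L$ denotes a Lipschitz constant.

In \eqref{generator}, the input $u_{k-1}$ affects only the terminal term. Minimizing over it replaces the last two terms by $\alpha^{k-1}(T_{k-1}B_0)(x_{k-1})$. What remains is the problem with horizon $k-1$ and terminal function $T_{k-1}B_0$. Repeating this gives $B_k=T_0\cdots T_{k-1}B_0$. \hfill$\square$

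\subsection{Proof of Lemma \ref{step}}\label{appstep}
Let $W=T_tV$, which is continuous by Lemma~\ref{dp}. For $y\in\mathcal S_V$, use \eqref{invariant} at stage $t+1$, together with $\lambda_t=\lambda_{t+1}-\delta$ and $\alpha\ge1$, to get
\begin{equation}\label{key}
W(y)\le\max\{\alpha\beta V(y)-\delta,\ \alpha\beta V(y)-\alpha\delta\}=\alpha\beta V(y)-\delta.
\end{equation}
Now let $x\in\mathcal S_W$, and put $y=f(x,u)$ for a minimizer $u$ in \eqref{backup}. Then $\alpha V(y)\le W(x)\le0$. Thus $y\in\mathcal S_V$, and \eqref{key} gives
\[
W(f(x,u))\le\alpha\beta V(y)-\delta\le\beta W(x)-\delta.
\]
Finally, $h(x)+\lambda_t\le W(x)\le\alpha\beta W(x)$, because $W(x)\le0$ and $\alpha\beta\le1$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{appmain}
In every case $B_0$ is a stage-$k$ barrier. The second condition in \eqref{invariant} is \eqref{decrease}. The first is $h\le0$ under Option 1 with $\beta=0$, and otherwise follows from $h+\lambda_k\le B_0\le\alpha\beta B_0$ on $\mathcal S_{B_0}$.

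By Lemmas~\ref{dp} and~\ref{step}, $B_k=T_0\cdots T_{k-1}B_0$ is a stage-$0$ barrier with the stated regularity. So it satisfies \eqref{decrease} with the same $\beta$ and $\delta$. Also, $h+\lambda_0\le B_k$ on $\mathcal X$ by \eqref{generator}. This proves 1)--3) once $\mathcal S_{B_k}\ne\emptyset$, which follows from \eqref{chain}.

To prove \eqref{chain}, note that
\[
\mathcal S_{T_tV}=\{x\in\mathcal X\mid h(x)+\lambda_t\le0\text{ and }f(x,u)\in\mathcal S_V\text{ for some }u\in U\}.
\]
Hence each $T_t$ preserves inclusions between safe sets. For $0\le j\le k$, the same formula gives $\mathcal S_{B_0}\subseteq\mathcal S_{T_jB_0}$, since $B_0$ is a CBF and $h+\lambda_j\le h+\lambda_k\le0$ on $\mathcal S_{B_0}$. Applying $T_0\cdots T_{j-1}$ to both functions yields $\mathcal S_{B_j}\subseteq\mathcal S_{B_{j+1}}$.

In cases 1) and 2) the hypotheses do not involve $k$. So $x\in\mathcal S_{B_k}$ implies $B_j(x)\le0$ for all $j\ge k$, and thus $B_\infty(x)\le0$. The infinite-horizon value at $x$ is non-positive as well, because \eqref{decrease} provides inputs that keep the state in $\mathcal S_{B_k}\subseteq\{h+\lambda_0\le0\}$ forever. \hfill$\square$

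\subsection{Proof of Theorem \ref{learned}}\label{applearned}
If $x_t\in\Omega$ and \eqref{filter} holds, then $B_k(x_{t+1})\le c+\Delta$. In (i) and (ii), induction therefore keeps $x_t$ in $\{B_k\le\Delta\}\subseteq\Omega$, and $h(x_t)\le B_k(x_t)-\lambda_0\le\Delta-\lambda_0$.

In (iii), let $x_t\in\mathcal S_{B_k}$. By Theorem~\ref{main}, some $u\in U$ has $Q(x_t,u)\le-\lambda$, so \eqref{filter} is feasible. Every feasible input gives $B_k(x_{t+1})\le2\Delta-\lambda\le0$. By induction the state stays in $\mathcal S_{B_k}\subseteq X$. \hfill$\square$

\end{document}
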